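# A Short Convergence Proof for Optimistic Policy Iteration with Kullback-Leibler Control Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakhleh, Eksin and Ekin introduced KLC-OPI, a simulation-based optimistic policy iteration scheme for multi-agent Markov decision processes (MDPs) with a Kullback-Leibler (KL) control cost. We give a short proof that it converges almost surely to the optimal value function and joint policy. Because the KL Bellman operator is smooth, the Bellman residual satisfies one contracting recursion, perturbed by the terms of a convergent series. The proof needs no comparison processes, no stochastic approximation theorem and no condition on the initial estimate. It covers the synchronous and asynchronous schemes. Learning rates may be common to all states, as the original argument requires, or may differ by any fixed factor below the inverse of the discount factor. Some restriction of this kind is necessary: an explicit example shows that the original statement is false for arbitrary state-dependent rates of order $1/k$.

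## 1 Introduction

Picture two hunters on a grid who can catch hares separately or a stag together. They share a cost that depends on both positions, and they pay a KL penalty for departing from their natural random motion. In the KLC-OPI scheme of [1], they repeatedly compute the greedy joint policy for their current value estimate, simulate it for $m$ steps from each joint state, and move the estimate toward the observed returns.

The main result of [1], Theorem 4.4, states that this scheme converges to optimality. The difficulty is that for $m>1$ the expected update need not contract the distance to the optimal value function.

We instead follow the Bellman residual $y=\mathcal TV-V$. Let $Q$ be the discount factor $\gamma$ times the greedy transition matrix. With learning rate $a$, the expected change in $V$ is $a(I+Q+\dots+Q^{m-1})y$. The Jacobian of the residual is $Q-I$. Their product telescopes, so to first order the expected residual becomes

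$$(1-a)y+aQ^my .$$

This is a contraction in the maximum norm, whichever policy is greedy. The sampling noise and Taylor remainders form a convergent series, and convergence follows (Theorem 4.3). The same proof handles asynchronous evaluation (Corollary 5.1).

One hypothesis in [1] needs a correction. The learning rates there are $O(1/k)$ at each state, which the authors explain as square summable but not summable. Equation (15) of their proof also commutes the diagonal matrix of rates with the policy matrix, which in general requires a common rate. We prove the theorem for every such common rate, every rollout length and every discount factor, and also for a range of unequal rates. With no relation between the rates of different states, the statement is false (Proposition 6.1).

## 2 Related Work and Contributions

### 2.1 Convergence Proofs for Optimistic Policy Iteration

The standard argument is due to Tsitsiklis [2]. It first bounds the residual from above to obtain $\limsup_k(\mathcal TV_k-V_k)\le0$. It then traps $V_k$ between further stochastic approximation processes. The upper process starts at a time that depends on the future, which the erratum to [2] handles with a family of restarted processes.

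The proof in [1] follows this plan with four auxiliary sequences. Extensions of [2] to stochastic shortest paths appear in [3, 4]. Winnicki and Srikant [5] analyze lookahead policies and also give a synchronous result for arbitrary rollout length. Oliviers and Vinnicombe [6] treat an action-value scheme through mean-field dynamics and a lock-in argument.

The idea of studying the residual comes from [2]. Our simplification is that, with a KL cost, its one-sided inequality is an equality up to a summable error. The residual therefore tends to zero in norm, and all later stages of the standard proof can be dropped.

### 2.2 Newton's Method and Unequal Learning Rates

Policy iteration was interpreted as Newton's method by Puterman and Brumelle [7]. Li et al. [8] show that regularized modified policy iteration is an inexact Newton method, with asymptotic rate $\gamma^m$ in the absence of noise. We apply that viewpoint to the noisy scheme, where diminishing steps make the linearization accurate even far from the optimum.

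Uneven updates are known to cause failure in unregularized MDPs [9, Example 5.12]. Chen [10] gives a computer-certified counterexample with fixed update frequencies. That paper also computes the mean residual dynamics for full Monte Carlo evaluation and identifies the threshold $1/\gamma$ for the ratio of frequencies. The matrix bound in Proposition 4.5 is a finite-rollout version of that calculation. Neither earlier counterexample has a KL cost, so Section 6 gives one that does.

## 3 Multi-Agent MDPs With KL Control Cost

### 3.1 Joint Policies and the One-Step Cost

The $n$ agents share a finite joint state space $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_n$, an uncontrolled transition matrix $P_0$, a state cost $C:\mathcal S\to\mathbb R$ and a discount factor $\gamma\in[0,1)$. We will not need the product structure that [1] imposes on $P_0$. Throughout, $\|\cdot\|$ denotes the maximum norm or its induced matrix norm, and $\mathbf 1$ is the all-ones vector.

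A joint policy is a stochastic matrix $\pi$ that vanishes wherever $P_0$ does. Its one-step cost is

$$q^\pi(s)=C(s)+D_{KL}\big(\pi(\cdot|s)\,\|\,P_0(\cdot|s)\big).$$

The divergence lies between $0$ and $\ln(1/p_{\min})$, where $p_{\min}$ is the least positive entry of $P_0$. Hence $\|q^\pi\|\le q_{\max}$ for a constant $q_{\max}$ independent of $\pi$.

### 3.2 The Bellman Operators

Define $\mathcal T^\pi V=q^\pi+\gamma\pi V$ and, state by state, $\mathcal TV=\min_\pi\mathcal T^\pi V$. Both operators are $\gamma$-contractions. The fixed point $V^*$ of $\mathcal T$ is the optimal value function, and a policy $\pi^*$ attaining the minimum at $V^*$ is optimal. Since $\|V-V^*\|\le\|V-\mathcal TV\|+\gamma\|V-V^*\|$, we have

$$\|V-V^*\|\le\frac{\|\mathcal TV-V\|}{1-\gamma}.\tag{1}$$

## 4 The KLC-OPI Scheme

### 4.1 Description of the Scheme

Fix $m\ge1$ and $V_0\in\mathbb R^{\mathcal S}$. At iteration $k$, let $\pi_k$ be greedy for $V_k$, meaning that $\mathcal T^{\pi_k}V_k=\mathcal TV_k$. From each state $s$, simulate a trajectory $s=s_0,\dots,s_m$ under $\pi_k$, and set

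$$G_k(s)=\sum_{t=0}^{m-1}\gamma^tq^{\pi_k}(s_t)+\gamma^mV_k(s_m),\qquad V_{k+1}=V_k+A_k(G_k-V_k).\tag{2}$$

Here $A_k$ is the diagonal matrix of deterministic learning rates $\alpha_k(s)\ge0$. If $\mathcal F_k$ is the history before these simulations, then

$$\mathbb E[G_k\mid\mathcal F_k]=(\mathcal T^{\pi_k})^mV_k.\tag{3}$$

The closed form of the greedy step is classical [11].

**Lemma 4.1.** *Let $Z_V(s)=\sum_{s'}P_0(s'|s)e^{-\gamma V(s')}$. The unique greedy policy for $V$ is*

$$\pi_V(s'|s)=P_0(s'|s)e^{-\gamma V(s')}/Z_V(s).$$

*The map $\mathcal T$ is smooth, and its Jacobian at $V$ is $\gamma\pi_V$.*

*Proof.* Expanding the divergence gives

$$(\mathcal T^\pi V)(s)=C(s)-\ln Z_V(s)+D_{KL}\big(\pi(\cdot|s)\,\|\,\pi_V(\cdot|s)\big).$$

Thus $\pi_V$ is the unique minimizer and $\mathcal TV=C-\ln Z_V$. Differentiating gives the Jacobian. ∎

**Remark 4.2.** As in [1, Remark 4.2], the agents start with the same estimate and see the same trajectories. Their iterates coincide, so we omit the agent index. Identity (3) is the zero-mean noise property used in [1]. It holds, for example, if the agents draw each joint transition with a shared random seed and execute their own coordinates. Independent draws from the marginals would not give (3) in general.

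### 4.2 Asymptotic Convergence

Write $a_k=\max_s\alpha_k(s)$ and $b_k=\min_s\alpha_k(s)$.

**Theorem 4.3.** *Suppose that $\sum_ka_k=\infty$, that $\sum_ka_k^2<\infty$, and that for some $c>0$,*

$$b_k\ge(\gamma+c)\,a_k\quad\text{for all large }k.\tag{4}$$

*Then, for every $m\ge1$ and every $V_0$, the iterates (2) satisfy $V_k\to V^*$ and $\pi_k\to\pi^*$ almost surely.*

A common learning rate satisfies (4) automatically, with $c=1-\gamma$. The hypothesis $\mathcal TV_0\le V_0$ of [1] is not needed, and the rates may decay more slowly than $1/k$.

The only probabilistic theorem we use is that a martingale bounded in $L^2$ converges almost surely [12, Section 12.1]. We also need a standard fact about real sequences.

**Lemma 4.4.** *Let $c>0$, $0\le a_k\to0$ and $\sum_ka_k=\infty$. If $u_k\ge0$ and $u_{k+1}\le(1-ca_k)u_k+o(a_k)$, then $u_k\to0$.*

*Proof.* Fix $\delta>0$. For large $k$ we have $ca_k\le1$ and $u_{k+1}-\delta\le(1-ca_k)(u_k-\delta)$. The products of the factors $1-ca_k$ tend to zero, so $\limsup_k u_k\le\delta$. ∎

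Now define

$$y_k=\mathcal TV_k-V_k,\qquad Q_k=\gamma\pi_k,\qquad M_k=\sum_{t=0}^{m-1}Q_k^t,\qquad B_k=(I-Q_k)A_kM_k.$$

**Proposition 4.5.** *Under the hypotheses of Theorem 4.3,*

$$y_{k+1}=(I-B_k)y_k+\xi_k,\tag{5}$$

*where $\sum_k\xi_k$ converges almost surely and $\|I-B_k\|\le1-ca_k$ for all large $k$.*

*Proof.* Choose $k_0$ such that $a_k\le1$ for $k\ge k_0$. Choose a deterministic $R\ge q_{\max}/(1-\gamma)$ bounding $\|V_0\|,\dots,\|V_{k_0}\|$. If $\|V_k\|\le R$, then $\|G_k\|\le(1-\gamma^m)R+\gamma^mR=R$. From $k_0$ on, each coordinate update is a convex combination. So for all $k$, with $\Delta_k=V_{k+1}-V_k$,

$$\|V_k\|\le R,\qquad\|\Delta_k\|\le2Ra_k.\tag{6}$$

Since $(\mathcal T^{\pi_k})^{t+1}V_k-(\mathcal T^{\pi_k})^tV_k=Q_k^ty_k$, summing over $t<m$ and using (3) gives

$$\mathbb E[\Delta_k\mid\mathcal F_k]=A_kM_ky_k.\tag{7}$$

By Lemma 4.1 and Taylor's formula on the ball of radius $R$,

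$$y_{k+1}=y_k-(I-Q_k)\Delta_k+O(a_k^2).$$

This is (5), with

$$\xi_k=-(I-Q_k)\big(\Delta_k-\mathbb E[\Delta_k\mid\mathcal F_k]\big)+O(a_k^2).$$

The first term is a martingale difference of norm at most $8Ra_k$. As $\sum_ka_k^2<\infty$, its partial sums are bounded in $L^2$ and converge almost surely. The second term is absolutely summable.

It remains to bound $I-B_k$. Take $k$ large and drop the index. For a common rate, $I-B=(1-a)I+aQ^m$, whose norm is $1-(1-\gamma^m)a$. In general, put $h=(a+b)/2$, so that

$$I-B=(1-h)I+hQ^m-(I-Q)(A-hI)M.$$

Here $\|A-hI\|=(a-b)/2$ and $\|M\|=(1-\gamma^m)/(1-\gamma)\ge1$. By (4),

$$\|I-B\|\le1-\|M\|\Big[(1-\gamma)\frac{a+b}2-(1+\gamma)\frac{a-b}2\Big]=1-\|M\|(b-\gamma a)\le1-ca.\qquad∎$$

We finish with the familiar device of absorbing the tail of a convergent series into the iterate.

*Proof of Theorem 4.3.* Fix a sample path on which $\sum_k\xi_k$ converges. Put $\tau_k=\sum_{j\ge k}\xi_j$ and $z_k=y_k+\tau_k$. Then $\tau_k\to0$, and (5) becomes $z_{k+1}=(I-B_k)z_k+B_k\tau_k$. Since $\|B_k\|\le2ma_k$,

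$$\|z_{k+1}\|\le(1-ca_k)\|z_k\|+o(a_k).$$

Lemma 4.4 gives $z_k\to0$, and hence $y_k\to0$. By (1), $V_k\to V^*$. Since $\pi_V$ is continuous in $V$, also $\pi_k\to\pi^*$. ∎

The authors of [1] remark that convergence extends to general MDPs. A second use of Lemma 4.4 recovers this as well.

**Remark 4.6 (MDPs without a KL cost).** Consider any finite discounted MDP and a common rate $a_k$ as in Theorem 4.3. Let $Q_k$ be $\gamma$ times the transition matrix of an $\mathcal F_k$-measurable greedy policy $\pi_k$. Write $x^+$ for the coordinatewise positive part of $x$. Statements (6) and (7) still hold.

In place of Taylor's formula, use $\mathcal TV_{k+1}\le\mathcal T^{\pi_k}V_{k+1}=\mathcal TV_k+Q_k\Delta_k$. This gives (5) with "$\le$", where $\xi_k$ is just the martingale term. The matrix $I-B_k$ is nonnegative for large $k$, so the preceding proof applies to $\|z_k^+\|$ and yields $y_k^+\to0$.

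Next set $x_k=V_k-V^*+\sum_{j\ge k}(\Delta_j-\mathbb E[\Delta_j\mid\mathcal F_j])$. The martingale tail tends to zero almost surely. We have $M_ky_k\le y_k+m\|y_k^+\|\mathbf 1$, and $\mathcal TU-\mathcal TV\le\gamma\|(U-V)^+\|\mathbf 1$ for all $U,V$. Therefore

$$x_{k+1}=x_k+a_kM_ky_k\le(1-a_k)x_k+\big(\gamma a_k\|x_k^+\|+o(a_k)\big)\mathbf 1.$$

Lemma 4.4 gives $x_k^+\to0$, so $(V_k-V^*)^+\to0$. Finally, $V^*-V_k=\mathcal TV^*-\mathcal TV_k+y_k$ implies $\|(V^*-V_k)^+\|\le\|y_k^+\|/(1-\gamma)\to0$. Thus $V_k\to V^*$. As there are finitely many actions, the greedy policies are eventually optimal.

## 5 The Asynchronous KLC-OPI Scheme

Fix $1\le D\le|\mathcal S|$. At iteration $k$, the asynchronous scheme of [1] draws a uniformly random set of $D$ distinct states, independently of the past. It simulates trajectories from those states, applies (2) to them, and leaves the other coordinates unchanged.

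**Corollary 5.1.** *Under the hypotheses of Theorem 4.3, the asynchronous iterates satisfy $V_k\to V^*$ and $\pi_k\to\pi^*$ almost surely.*

*Proof.* The update rule entered the proof of Theorem 4.3 only through (6) and (7). The bounds (6) are unchanged. Each state is selected with probability $D/|\mathcal S|$, so (7) holds with $A_k$ replaced by $(D/|\mathcal S|)A_k$. These scaled rates satisfy the same hypotheses. ∎

## 6 A Counterexample for Unrestricted Learning Rates

This section plays no part in the convergence proof. It shows that (4) cannot simply be deleted, even if $\mathcal TV_0\le V_0$ and every rate is of exact order $1/k$.

### 6.1 An MDP on a Cycle

Take one agent, $\mathcal S=\mathbb Z/23\mathbb Z$, $C=0$, $\gamma=0.9$ and $m=20$. For a large constant $L$, let

$$P_0(s|s)=e^{-L},\qquad P_0(s+1|s)=1-e^{-L}.$$

Then $V^*=0$ and $\pi^*=P_0$. Start from $V_0=4L\mathbf 1$, which satisfies $\mathcal TV_0=\gamma V_0\le V_0$.

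Put $\theta=10^{-4}$, $N=10^5$ and $N_j=100^jN$. At iteration $0$, use rate $\theta$ at state $0$ and rate $1$ elsewhere. For $j\ge0$, *phase $j$* consists of the iterations with $N_j<k+N\le N_{j+1}$. The *active state* is $-2i-2$ in phase $2i$, and $-2i$ in phase $2i+1$. For $k\ge1$, set

$$\alpha_k(s)=\begin{cases}1/(k+N)&\text{if $s$ is active},\\ \theta/(k+N)&\text{otherwise.}\end{cases}$$

At each state these rates are deterministic, positive and $\Theta(1/k)$.

### 6.2 Failure of Convergence

An overestimate at state $r$ makes the agent pay to wait at $r-1$. That cost creates a new overestimate at $r-2$ before the one at $r$ is corrected, so the error travels around the cycle forever.

**Proposition 6.1.** *For sufficiently large $L$, with probability at least $0.99$, we have $\|V_k-V^*\|\ge3L$ for all $k$.*

*Proof.* Put $v_k=V_k/L$ and $g_k=G_k/L$. For $L\ge\ln2$, all one-step costs lie in $[0,L]$, so all coordinates of $v_k$ and $g_k$ lie in $[0,10]$. At iteration $k$, call $s$ *low* if $v_k(s)\le1$ and *high* if $v_k(s)\ge3$.

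*Expected returns.* By Lemma 4.1, the waiting probability $p=\pi_k(s|s)$ satisfies

$$\frac p{1-p}=\frac{\exp\big(L[\gamma(v_k(s+1)-v_k(s))-1]\big)}{1-e^{-L}}.$$

As $L\to\infty$, it follows that $p\to0$ if $s+1$ is low, and $p\to1$ if $s$ is low and $s+1$ is high. Both limits are uniform in $v_k$. Moreover, with $H$ the binary entropy,

$$q^{\pi_k}(s)=pL-(1-p)\ln(1-e^{-L})-H(p),$$

so $|q^{\pi_k}(s)/L-p|\le(\ln2)/L$. We can therefore fix $L$ so that the following hold.

- **(i)** If $s+1$ is low and $s+2$ is high, then $\mathbb E[g_k(s)\mid\mathcal F_k]\ge7$. Indeed, in the limit the trajectory moves to $s+1$ and waits there, at scaled cost $\sum_{t=1}^{19}\gamma^t>7.7$.
- **(ii)** If $s+1,\dots,s+20$ are low, then $\mathbb E[g_k(s)\mid\mathcal F_k]\le0.2$. Indeed, in the limit the trajectory advances at zero scaled cost, and its terminal term is at most $\gamma^{20}<0.122$.

*Active states.* The active state obeys $(k+N)v_{k+1}(s)=(k+N-1)v_k(s)+g_k(s)$. Summing over phase $j$ gives

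$$v_{\rm end}(s)=0.01\,v_{\rm start}(s)+0.99\,\bar g,$$

where $\bar g$ averages its $99N_j$ scaled returns. The centered returns are martingale differences bounded by $10$. By Chebyshev's inequality, $\bar g$ differs from the average of the conditional means by more than $0.1$ with probability at most $10^4/(99N_j)$. These bounds sum to less than $0.01$.

Work on the event that no such deviation occurs. If the hypothesis of (i) holds for the active state throughout a phase, then $v_{\rm end}(s)\ge3.5$. If that of (ii) does, then $v_{\rm end}(s)\le0.5$.

*Inactive states.* Each state is active at least once in any $46$ consecutive phases. Within a phase, $\sum_k1/(k+N)\le\ln100<5$. So a coordinate of $v_k$ moves by at most $46\cdot5\cdot10\,\theta<0.5$ during any stretch of inactivity.

Inspect each state at $k=1$ and at the end of each of its active phases. Say that it is *set low* or *set high* if its value at the latest inspection was at most $0.5$ or at least $3.5$, respectively. It then remains low or high until it is next active.

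*Induction.* We claim that at the start of phase $2i$, the state $r=-2i$ is set high and all others are set low. Since $V_0$ is constant, $\pi_0=P_0$ and $g_0(s)=4\gamma^{20}<0.5$ for all $s$. Also $v_1(0)\ge4(1-\theta)$. This proves the claim for $i=0$.

Suppose it holds for $i$. During phase $2i$, statement (i) applies to the active state $r-2$, which becomes set high. During phase $2i+1$, the states $r+1,\dots,r+20$ are low, because $r-2=r+21$ in $\mathcal S$. So (ii) applies to the active state $r$, which becomes set low. This proves the claim for $i+1$.

Throughout every phase some inactive state is high, and $\|v_0\|=4$. Hence $\|V_k\|\ge3L$ for all $k$. ∎

## 7 Conclusion

Convergence of synchronous and asynchronous KLC-OPI follows from a telescoping sum, a Taylor expansion and the convergence of one martingale. The argument holds for every initial estimate, rollout length and discount factor. It allows common learning rates and unequal rates satisfying (4), while arbitrary state-dependent rates of order $1/k$ can fail. We do not claim that the threshold in (4) is sharp.
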